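# What the Cause Indicator Can Reveal in Competing Risks with Categorical Exclusions and Grouped Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Archimedean competing-risks model with two binary exclusion restrictions, exactly timed causes of failure supply testable equalities and information about dependence. This paper determines how much they can supply and how much survives when durations are grouped. We consider smooth, strictly ordered one-parameter families, including Clayton with nonnegative dependence and Frank, but not Gumbel. On any finite grid, near any model with positive continuous hazards, the cause probabilities are unrestricted and carry no information about the copula parameter. What remains refutable is a system of inequalities governed by four nontransitive dice. We give it in closed form, exactly at independence and with an explicit error bound otherwise. With $n$ observations per cell, contrasts at least $\delta_1$ and $\delta_2$, mesh $h$, hazards bounded away from zero, and marginals with $s$ bounded derivatives, the minimax error for the copula parameter has order

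$$\min\Big\{1,\ \frac1{\sqrt n\,\delta_1\delta_2},\ \frac{n^{-1/2}+h^s}{\max(\delta_1,\delta_2)}\Big\}.$$

The last term is absent when causes are not recorded. Exactly timed causes therefore lower the threshold for a common contrast from $n^{-1/4}$ to $n^{-1/2}$, and no procedure lowers it further.

**Keywords:** competing risks; exclusion restrictions; grouped durations; minimax lower bounds; nontransitive dice; weak identification.

# 1. Introduction

The time and cause of a first failure do not determine the dependence between latent failure times (Tsiatis, 1975). Akhmedov (2026) shows that two categorical covariates, each excluded from one latent marginal, identify an Archimedean copula parameter and make the model refutable. The argument has two parts. A survival block requires the cross-difference

$$\Delta_t(\theta)=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\phi_\theta\{\pi_{ab}(t)\}$$

to vanish, where $\phi_\theta$ is the generator and $\pi_{ab}$ is overall survival in cell $(a,b)$. A cause-specific block adds three equalities at each time and recovers the marginals. In that paper's simulations the second block helps most at the weakest covariate contrast. How large the gain can be, and at what contrast it ends, are left open.

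This paper answers both questions up to constants, and shows that the answers depend on how time is recorded. Both blocks are evaluated at finitely many nodes, but the cause-specific moments use exact event times between the nodes. Unemployment spells and insurance lapses are often recorded only by month. The survival block is unaffected by such grouping. The cause-specific block loses the order of two latent events that fall in the same month.

Some loss is to be expected. Its extent is less obvious, because the exclusions continue to hold inside each interval and every marginal is shared by two cells. We show that, near any model with positive continuous hazards, all three equalities disappear on every finite grid. The survival cross-differences are then the entire local content of the model. The shared marginals leave a trace only through inequalities. The four cells form a cycle, and the probabilities that risk 1 precedes risk 2 within an interval must be nearly the winning probabilities of four independent dice.

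The closest work is Akhmedov (2026), whose model and moment conditions we use, and Tedesco (2026). Both build on the copula-graphic identity of Zheng and Klein (1995) and Rivest and Wells (2001), and follow the continuous-covariate analysis of Hiabu, Lo, and Wilke (2025). Tedesco shows that with exactly timed causes a single categorical exclusion can identify even a nonparametric generator, under a slope condition. That paper develops estimation at a fixed law and examines weak covariates by simulation. The sufficiency of one informative exclusion is thus known. Our additions are rates that hold uniformly in both contrasts, matching lower bounds, and the effect of grouping.

Grouped competing risks have been studied under regression assumptions by Han and Hausman (1990) and Honoré and Lleras-Muney (2006). Bounding latent quantities by extreme arrangements of the unobserved events goes back to Peterson (1976). Cyclic winning probabilities were studied by Usiskin (1964) and Trybuła (1965), and the extreme value $2/3$ for four variables is attained by Efron's dice (Gardner, 1970). We prove the description of the four-dice region that we need, but claim no priority for that lemma. Our local construction borrows the idea of steering by oscillation from control theory (Murray and Sastry, 1993).

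The paper makes three contributions. First, it derives the inequality content of the grouped model, exactly at independence and up to an explicit error otherwise. In one example, cell-by-cell bounds are too wide by a factor of exactly three. Second, it proves that grouped causes add no local restriction and no local information about dependence. Third, it finds the minimax rate jointly in sample size, contrasts, mesh, and smoothness.

Section 2 gives the observable content. Section 3 presents a procedure and its risk, and Section 4 shows that its order cannot be improved. Section 5 discusses scope. Proofs are in Appendix A.

# 2. Observable content of grouped durations

## 2.1 Archimedean model and exclusions

Let $T=\min(T_1,T_2)$, let $J$ be the cause, and let follow-up end at time one. Put $\psi_\theta=\phi_\theta^{-1}$ and $w_\theta=-\phi_\theta'$. A *model* consists of $\theta\in\Theta$ and continuous nondecreasing transformed marginals $\alpha_0,\alpha_1,\beta_0,\beta_1$ on $[0,1]$, all starting from zero, with

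$$\Pr(T_1>t,\,T_2>t'\mid Z=(a,b))=\psi_\theta\{\alpha_a(t)+\beta_b(t')\}.$$

The exclusions are that $\alpha$ does not depend on $b$ and $\beta$ does not depend on $a$. Overall survival and the cause subdistributions satisfy

$$\pi_{ab}=\psi_\theta(\alpha_a+\beta_b),\qquad dF_{1,ab}=\frac{d\alpha_a}{w_\theta(\pi_{ab})},\qquad dF_{2,ab}=\frac{d\beta_b}{w_\theta(\pi_{ab})}. \tag{2.1}$$

**Assumption 1 (smooth strict generators).** The set $\Theta$ is a nondegenerate compact interval. The map $(\theta,x)\mapsto\psi_\theta(x)$ is infinitely differentiable on $\Theta\times[0,\infty)$, with $\psi_\theta(0)=1$, $\psi_\theta(\infty)=0$, and $\psi_\theta'<0<\psi_\theta''$.

**Assumption 2 (strict ordering).** On $\Theta\times(0,1]$, $\partial_\theta\partial_u\log w_\theta(u)<0$.

Assumption 2 is a differential version of Akhmedov's ordering condition and is used only for the upper bounds in Section 3. Both assumptions hold for Clayton with $\theta\ge0$, where $w_\theta(u)=u^{-\theta-1}$, and for Frank, where $w_\theta(u)=\theta/(e^{\theta u}-1)$.

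## 2.2 Grouped observations

Fix $0=t_0<\dots<t_m=1$ and put $I_k=(t_{k-1},t_k]$. A *grouped law* $P$ consists of the probabilities

$$p_{j,ab,k}=\Pr(T\in I_k,\,J=j\mid Z=(a,b)),$$

with $\pi_{ab}(1)>0$. It is *rationalizable at* $\theta$ if a model with parameter $\theta$ generates it. A *node decomposition* of $P$ at $\theta$ is a set of sequences $\alpha_{a,k},\beta_{b,k}$, nondecreasing from zero, such that

$$\phi_\theta\{\pi_{ab}(t_k)\}=\alpha_{a,k}+\beta_{b,k}.$$

Given one, define

$$\begin{aligned}
\nu_{ab,k}&=\psi_\theta(\alpha_{a,k-1}+\beta_{b,k})-\psi_\theta(\alpha_{a,k}+\beta_{b,k}),\\
\kappa_{ab,k}&=\psi_\theta(\alpha_{a,k-1}+\beta_{b,k-1})-\psi_\theta(\alpha_{a,k}+\beta_{b,k-1})-\nu_{ab,k}.
\end{aligned}$$

In any model with these node values, $\nu$ is the probability that $T_1\in I_k$ and $T_2>t_k$, and $\kappa$ is the probability that both times lie in $I_k$. Hence, in each cell,

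$$p_{1,ab,k}=\nu_{ab,k}+\kappa_{ab,k}\Pr(T_1<T_2\mid T_1,T_2\in I_k). \tag{2.2}$$

We call $\nu\le p_1\le\nu+\kappa$ the *cellwise bounds*.

## 2.3 Observable characterization

Let $\mathcal D$ be the set of matrices $L_{ab}=\Pr(X_a<Y_b)$, where $X_0,X_1,Y_0,Y_1$ are independent and have continuous distribution functions.

**Lemma 1 (four dice).** A matrix $L\in[0,1]^{2\times2}$ belongs to $\mathcal D$ if and only if

$$\begin{aligned}
L_{00}L_{11}+(1-L_{01})(1-L_{10})+\{1-\max(L_{00},L_{11})\}\min(L_{01},L_{10})&\le1,\\
L_{01}L_{10}+(1-L_{00})(1-L_{11})+\{1-\max(L_{01},L_{10})\}\min(L_{00},L_{11})&\le1.
\end{aligned} \tag{2.3}$$

Two latent times confined to a short interval are nearly independent. The error is controlled by the observable quantity

$$\omega_k=\min_{\lambda\in\mathbb R}\ \max_{a,b}\ \operatorname{osc}\{\log\psi_\theta''(x)+\lambda x\},$$

where the oscillation (supremum minus infimum) is over $x$ between $\phi_\theta\{\pi_{ab}(t_{k-1})\}$ and $\phi_\theta\{\pi_{ab}(t_k)\}$.

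**Theorem 1 (inequality content).** Let Assumption 1 hold, and fix $\theta$ and a grouped law $P$.

(i) If $P$ is rationalizable at $\theta$, there are a node decomposition and matrices $L^{(k)}\in\mathcal D$ such that, for all $a,b,k$,

$$\big|p_{1,ab,k}-\nu_{ab,k}-\kappa_{ab,k}L^{(k)}_{ab}\big|\le\omega_k\kappa_{ab,k}. \tag{2.4}$$

(ii) For every node decomposition and all $L^{(k)}\in\mathcal D$, some model at $\theta$ has those node values, and its own cause-1 probabilities satisfy (2.4).

At the independence copula, $\omega_k=0$ and the condition in (i) is necessary and sufficient for rationalizability.

With bounded hazards and intervals of length at most $h$, we have $\kappa=O(h^2)$ and $\omega=O(h)$. For every generator satisfying Assumption 1, the theorem then locates the attainable cause probabilities to within $O(h^3)$.

**Corollary 1 (cellwise bounds are not sharp).** Under Assumption 1, take one interval. Suppose every cell has exit probability $\rho\in(0,1)$ and that $p_{1,ab}=\rho/2+(-1)^{a+b}\gamma$. Put

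$$\kappa^*=2-\rho-2\psi_\theta\{\phi_\theta(1-\rho)/2\}.$$

The cellwise bounds hold for some node decomposition if and only if $|\gamma|\le\kappa^*/2$. Rationalizability at $\theta$ requires $|\gamma|\le(1/6+3\omega_1)\kappa^*$. At independence it holds if and only if

$$|\gamma|\le\kappa^*/6=(1-\sqrt{1-\rho})^2/6.$$

## 2.4 Loss of local refutability

The next result is exact for every generator satisfying Assumption 1. Call a model *regular* if its four transformed marginals have continuous, strictly positive derivatives on $[0,1]$.

**Theorem 2 (no cause-specific equality survives).** Let Assumption 1 hold. Fix a finite grid and a regular model with parameter $\theta_0$ and grouped law $P_0$. There is $\eta>0$ with the following property. Choose $\theta\in\Theta$, node values $\alpha_{a,k},\beta_{b,k}$ for $k\ge1$, and cause-1 probabilities $p_{1,ab,k}$, each within $\eta$ of its value in that model. Then some regular model has exactly the chosen values.

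Consequently, for all $(\theta,P)$ in a neighborhood of $(\theta_0,P_0)$,

$$P\text{ is rationalizable at }\theta\quad\Longleftrightarrow\quad\Delta_{t_k}(\theta)=0\ \text{ for }k=1,\dots,m. \tag{2.5}$$

To see why, let $\alpha_a$ and $\beta_b$ oscillate out of phase on a short subinterval. This transfers probability between the causes in cell $(a,b)$. Every other cell sees at most one of the oscillations and changes by a smaller order. The four cells can therefore be adjusted separately.

Describe $P$ by its survival probabilities $\pi$ and its cause shares $\sigma=p_1/(p_1+p_2)$. Take the neighborhood in Theorem 2 to be a product $U\times V$, with $(\theta,\pi)\in U$ and $\sigma\in V$.

**Corollary 2.** Under the conditions of Theorem 2, the following hold for independent grouped observations and any fixed cell sample sizes.

(i) A test that has a given level under every regular model rejects with probability at most that level at every law with the survival probabilities of $P_0$ and shares in $V$.

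(ii) Over the models with $(\theta,\pi,\sigma)\in U\times V$, the minimax risk for $\theta$ is the same with and without the cause indicators. This holds for every loss, with randomized procedures allowed.

(iii) No latent marginal is point identified at any positive node, even if $\theta_0$ is known.

Akhmedov proves strict refutability by moving an arbitrarily small amount of mass between the causes in one cell. By (i), a sufficiently small move of that kind is undetectable on a fixed grid at any sample size.

There is also a positive consequence. Suppose $\theta_0$ is interior and both contrasts are nonzero at some node. By (2.5), the local model is a multinomial model defined by the cross-differences alone. Standard efficiency theory for optimally weighted moments (Chamberlain, 1987) then applies. Akhmedov's survival-block estimator, computed at all nodes, is asymptotically efficient although it ignores the causes.

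# 3. Statistical procedure

## 3.1 Sampling and contrast strength

The neighborhood in Theorem 2 depends on the grid, so causes may still help when the grid is fine relative to the sample size. We now let both vary.

Observe $n$ independent subjects in each cell. Durations are grouped on the grid $t_k=kh$ with $h=1/m$. The value $h=0$ denotes exact observation on $[0,1]$.

**Assumption 3 (smoothness and contrasts).** Fix an integer $s\ge1$ and a number $M\ge3$. Each transformed marginal has weak derivatives of orders $1,\dots,s$ bounded by $M$, and its first derivative is at least $1/M$. For given $\delta_1,\delta_2\in[0,1/4]$,

$$|\alpha_1(t)-\alpha_0(t)|\ge\delta_1,\qquad|\beta_1(t)-\beta_0(t)|\ge\delta_2,\qquad t\in[1/2,1].$$

Let $\mathcal M(\delta_1,\delta_2)$ be this class of models. When $s=1$, the hazards need only be bounded above and below. Put $\bar\delta=\max(\delta_1,\delta_2)$, $e_n=n^{-1/2}+h^s$, and

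$$R^0=\min\Big\{1,\frac1{\sqrt n\,\delta_1\delta_2}\Big\},\qquad R=\min\Big\{R^0,\frac{e_n}{\bar\delta}\Big\}, \tag{3.1}$$

with $1/0=\infty$. In Sections 3 and 4 and their proofs, $c,C,K$ are positive constants depending only on the copula family, $s$, and $M$.

## 3.2 Survival and cause-specific blocks

Three scalar moments suffice:

$$\begin{aligned}
g_0(\theta)&=\Delta_1(\theta),\\
g_1(\theta)&=\int_{1/2}^1\big\{w_\theta(\pi_{10})\,dF_{2,10}-w_\theta(\pi_{00})\,dF_{2,00}\big\},\\
g_2(\theta)&=\int_{1/2}^1\big\{w_\theta(\pi_{01})\,dF_{1,01}-w_\theta(\pi_{00})\,dF_{1,00}\big\}.
\end{aligned}$$

For $h=0$, let $\widehat F_{j,ab}$ be the empirical subdistribution. For $m\ge s$, define it on $I_k$ by polynomial interpolation of the empirical values at $s+1$ consecutive nodes that include $t_{k-1}$ and $t_k$. For $m<s$, interpolate linearly. Let $\widehat\pi$ be $1-\widehat F_1-\widehat F_2$, clipped to $[\min_\theta\psi_\theta(2M),1]$. Substitution gives $\widehat g_0,\widehat g_1,\widehat g_2$.

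## 3.3 Joint statistic and confidence sets

Define

$$\mathcal A(\theta)=\max\big\{\sqrt n\,|\widehat g_0(\theta)|,\ |\widehat g_1(\theta)|/e_n,\ |\widehat g_2(\theta)|/e_n\big\}.$$

Let $\widehat\theta$ be its smallest minimizer, and let $\widehat{\mathcal C}=\{\theta:\mathcal A(\theta)\le K\}$. Neither requires knowledge of the contrasts.

**Theorem 3 (upper bound).** Under Assumptions 1 and 2, $K$ can be chosen so that $\widehat{\mathcal C}$ has coverage at least $0.95$ throughout $\mathcal M(0,0)$. For all $n,h,\delta_1,\delta_2$ and every model in $\mathcal M(\delta_1,\delta_2)$ with parameter $\theta_0$,

$$E|\widehat\theta-\theta_0|+E\operatorname{diam}\widehat{\mathcal C}\le CR.$$

The version that uses only $\widehat g_0$ needs no cause indicators and satisfies the same statements with $R^0$ in place of $R$.

# 4. Lower bounds

## 4.1 Design

The *reference model* has $\theta_0$ equal to the midpoint of $\Theta$ and

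$$\alpha_a(t)=(1+4a\delta_1)t,\qquad\beta_b(t)=(1+4b\delta_2)t. \tag{4.1}$$

It belongs to $\mathcal M(\delta_1,\delta_2)$. We compare it with a model at $\theta_0+\varepsilon$ that also satisfies both exclusions. If $\varepsilon\le c$ and $\varepsilon\bar\delta\le ch^s$, the second model can reproduce the grouped law exactly in three cells, causes included. In the fourth cell the relative error is $O(\varepsilon\delta_1\delta_2)$, the order already imposed by the survival cross-difference.

## 4.2 Minimax rate

**Theorem 4 (lower bound).** Under Assumption 1, for all $n,h,\delta_1,\delta_2$, every estimator $\widetilde\theta$ satisfies

$$\sup_{\mathcal M(\delta_1,\delta_2)}E|\widetilde\theta-\theta|\ge cR.$$

Every confidence set with coverage at least $0.95$ on $\mathcal M(\delta_1,\delta_2)$ has expected diameter at least $cR$ at the reference model. If causes are not recorded, both statements hold with $R^0$ in place of $R$, even when $h=0$.

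The bound on confidence sets applies at a model whose transformed marginals are linear. A valid procedure therefore cannot avoid the cost of grouping when the truth happens to be very smooth.

## 4.3 Main lessons

Under Assumptions 1–3 with $\delta_1=\delta_2=\delta$, Theorems 3 and 4 give Table 1.

**Table 1. Minimax error for $\theta$, capped at a constant.**

| Data | Order of the error | The error tends to zero if and only if |
|---|---|---|
| No causes, any mesh | $1/(\sqrt n\,\delta^2)$ | $\delta\gg n^{-1/4}$ |
| Causes, exact times | $1/(\sqrt n\,\delta)$ | $\delta\gg n^{-1/2}$ |
| Causes, mesh $h$ | $\min\{1/(\sqrt n\,\delta^2),\ e_n/\delta\}$ | $\delta\gg\min\{n^{-1/4},\ n^{-1/2}+h^s\}$ |

First, exactly timed causes replace the product of the contrasts by their maximum. The gain is unbounded as the contrasts weaken, which agrees with the direction of Akhmedov's simulations. The full gain is retained when $h^s=O(n^{-1/2})$.

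Second, refining the grid and increasing the sample do not commute. For fixed $\delta>0$, the limit of $\sqrt nR$ is $\delta^{-2}$ for every $h>0$, but it is $\delta^{-1}$ for $h=0$.

Third, the second exclusion becomes essential under grouping. If $\delta_2=0$ and $h>0$, the two models in the proof have identical grouped laws, while their parameters differ by order $\min(1,h^s/\delta_1)$. Point identification from one binary exclusion, as in Tedesco (2026), thus fails on every equally spaced grid, even within a known one-parameter family.

# 5. Scope, interpretation, and extensions

## 5.1 Assumptions within an interval

Specifying the shape of each marginal between nodes can restore cause-specific equalities. By Theorem 2, such equalities come locally from the specified shape. Their rejection need not indicate a failure of the exclusions or of the copula family. A smoothness bound is a weaker alternative, and (3.1) gives its value.

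## 5.2 Copula family and sharpness

Assumption 1 excludes families such as Gumbel, whose generator has zero slope at one. Away from independence, Theorem 1 does not give the exact boundary of the observable model. Theorems 3 and 4 match in order, not in constants. The critical value $K$ is conservative and depends on $M$, and we have not studied its finite-sample calibration. The only censoring considered is the common end of follow-up.

# Appendix A. Proofs

## A.0 Perturbation identity

Extend $\psi_\theta$ to negative arguments, smoothly in $(\theta,x)$, and suppress $\theta$. For a compact interval $I$, put

$$\Pi(\alpha,\beta)=-\int_I\psi'(\alpha+\beta)\,\alpha'\,dt.$$

For valid marginals this is the cause-1 probability of $I$, by (2.1).

**Lemma A.0.** If $\alpha,\beta,u,v$ are $C^1$ on $I$, and $u,v$ vanish at its endpoints, then

$$\Pi(\alpha+u,\beta+v)-\Pi(\alpha,\beta)=\int_0^1\!\!\int_I\psi''\{\alpha+\beta+\tau(u+v)\}\,\{u\beta'-v\alpha'+\tau(uv'-vu')\}\,dt\,d\tau.$$

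**Proof.** Put $\alpha_\tau=\alpha+\tau u$, $\beta_\tau=\beta+\tau v$, and $x_\tau=\alpha_\tau+\beta_\tau$. Then

$$\frac d{d\tau}\Pi(\alpha_\tau,\beta_\tau)=-\int_I\psi''(x_\tau)(u+v)\alpha_\tau'-\int_I\psi'(x_\tau)u'=\int_I\psi''(x_\tau)(u\beta_\tau'-v\alpha_\tau'),$$

by integration by parts in the second integral. Now integrate over $\tau$. $\square$

## A.1 Proof of Lemma 1

Write

$$(p_1,p_2,p_3,p_4)=(L_{00},\,1-L_{10},\,L_{11},\,1-L_{01}),\qquad q_i=1-p_i,$$

with indices modulo four. The $p_i$ are the probabilities of $X_0<Y_0$, $Y_0<X_1$, $X_1<Y_1$, and $Y_1<X_0$. The attainable set is invariant under cyclic shifts and, by negating all four variables, under $p\mapsto q$. The inequalities (2.3) say that $Q(p)\le1$ and $Q(q)\le1$, where

$$Q(p)=p_1p_3+p_2p_4+\min_iq_iq_{i+1}.$$

Put $N=1-p_1p_3-p_2p_4$, $d=p_1+p_4-1$, and $e=p_2+p_3-1$. Expansion gives

$$de=q_1q_2+q_3q_4-N. \tag{A.1}$$

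*Geometric form.* Let $G_a$ be the distribution function of $X_a$. The points $B_0=(p_1,q_2)$ and $B_1=(q_4,p_3)$ satisfy $B_b=E(G_0(Y_b),G_1(Y_b))$. They lie in the convex hull of the curve $(G_0,G_1)$, endpoints included. This curve is a chain in the coordinatewise order.

Conversely, suppose two points lie in the convex hull of a finite chain in $[0,1]^2$. Let $(G_0,G_1)$ pass continuously through the chain and pause at each of its points. Let $Y_b$ have a density supported on the pauses, with the required weights. This attains both points.

*Necessity.* It suffices to prove $Q(p)\le1$. If $p_1+p_2\le1$, then

$$p_1p_3+p_2p_4\le\max(p_3,p_4)\le1-q_3q_4,$$

as required. By cyclic symmetry we may therefore assume that all $p_i+p_{i+1}>1$. In particular $d,e>0$.

By Fenchel's theorem, every point in the convex hull of a compact connected planar set is a convex combination of two of its points (Eggleston, 1958). Thus $B_b$ lies on a segment between curve points $C_b\le C_b'$. A cyclic shift by two exchanges both the coordinates and the two points, so we may assume $C_0\le C_1$. If $C_0'\le C_1$, then $B_0\le B_1$, contrary to $d>0$. If $C_1'\le C_0'$, replace $(C_1,C_1')$ by $(B_1,(1,1))$. In all cases we obtain

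$$C_0\le C_1\le C_0'\le C_1',\qquad B_0=(1-\lambda)C_0+\lambda C_0',\qquad B_1=\mu C_1+(1-\mu)C_1',$$

with $\lambda,\mu\in[0,1]$.

Let $x\le x'$ be the first coordinates of $C_1$ and $C_0'$. Then $p_1\le(1-\lambda)x+\lambda x'$ and $q_4\ge\mu x+(1-\mu)x'$. Hence

$$q_1\ge(1-\lambda)(x'-x),\qquad q_4\ge(1-\mu)(x'-x),\qquad 0<d\le(\lambda+\mu-1)(x'-x).$$

It follows that

$$\xi:=\frac{1-\lambda}{\lambda+\mu-1}\in[0,q_1/d],\qquad\zeta:=\frac{1-\mu}{\lambda+\mu-1}\in[0,q_4/d].$$

If $y$ is the second coordinate of $C_0'$, then $q_2\ge\lambda y$ and $q_3\ge\mu(1-y)$. Therefore

$$1\le\frac{q_2}\lambda+\frac{q_3}\mu=q_2\Big(1+\frac\xi{1+\zeta}\Big)+q_3\Big(1+\frac\zeta{1+\xi}\Big).$$

The right side is convex in each of $\xi$ and $\zeta$ separately, so it is at least one at some corner of their rectangle. The corner $(0,0)$ is excluded by $e>0$. The other three give

$$q_1q_2\ge de,\qquad q_3q_4\ge de,\qquad\text{or}\qquad q_2/p_1+q_3/p_4\ge1.$$

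By (A.1), the first two are $N\ge q_3q_4$ and $N\ge q_1q_2$. Multiplying the third by $p_1p_4$ gives $N\ge q_4q_1$. Each implies $Q(p)\le1$.

*Sufficiency.* The numbers $z_i=p_i+p_{i+1}-1$ satisfy $z_1+z_3=z_2+z_4$. Unless all four have the same strict sign, a cyclic shift gives $de\le0$. Then $B_0$ and $B_1$ are comparable and themselves form a chain.

Otherwise, replacing $p$ by $q$ if necessary, all $z_i>0$. Since $Q(p)\le1$, a cyclic shift gives $N\ge q_3q_4$. Consider the chain

$$(0,0)\le(q_4,0)\le B_1\le(1,p_3)\le(1,1).$$

Its convex hull contains every point of the square that is on or below the diagonal and on or above the line through $(q_4,0)$ and $(1,p_3)$. The point $B_0$ is below the diagonal because $z_1>0$. It is on or above the line because $q_2p_4-p_3d=N-q_3q_4\ge0$. $\square$

## A.2 Proof of Theorem 1

Let $(E_1,E_2)$ have density $\psi''(x+y)$ on the positive quadrant. In cell $(a,b)$, represent $T_1$ and $T_2$ as the first times at which $\alpha_a$ reaches $E_1$ and $\beta_b$ reaches $E_2$. Given that both times lie in $I_k$, the pair $(E_1,E_2)$ has density proportional to $\psi''(x+y)$ on

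$$[\alpha_{a,k-1},\alpha_{a,k}]\times[\beta_{b,k-1},\beta_{b,k}].$$

Compare this with the density proportional to $e^{-\lambda(x+y)}$ on the same rectangle, where $\lambda$ attains $\omega_k$. The log ratio of the two densities has oscillation at most $\omega_k$, so their ratio is at least $e^{-\omega_k}$. Their total variation distance is thus at most $1-e^{-\omega_k}\le\omega_k$.

Under the second density the two times are independent. The first has distribution function $W_a\circ\alpha_a$ on $I_k$, where $W_a$ is the distribution function with density proportional to $e^{-\lambda x}$ on $[\alpha_{a,k-1},\alpha_{a,k}]$. This law is continuous and does not depend on $b$. Likewise the law of the second time is continuous and does not depend on $a$. The four probabilities that risk 1 comes first therefore form a matrix in $\mathcal D$, and (2.2) gives (2.4). If a marginal has zero increment, then $\kappa=0$ in its cells, and any continuous law may be assigned to it. This proves (i).

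For (ii), realize $L^{(k)}$ by four continuous laws, carried into $I_k$ by a common increasing map. If $G_a$ is the distribution function of $X_a$, put $\alpha_a=W_a^{-1}\circ G_a$ on $I_k$, or keep $\alpha_a$ constant if its increment is zero. Define $\beta_b$ in the same way. The pieces join into a model with the prescribed node values, and the comparison above gives (2.4).

At independence $\log\psi''$ is linear, so $\omega_k=0$. The model in (ii) then matches both the survival probabilities and the cause-1 probabilities of any law satisfying (i). $\square$

## A.3 Proof of Corollary 1

Put $X=\phi_\theta(1-\rho)$. Every node decomposition has $\alpha_{a,1}=A$ and $\beta_{b,1}=X-A$ for some $A\in[0,X]$. Thus $\nu$ and

$$\kappa=1-\psi(A)-\psi(X-A)+\psi(X)$$

are common to the cells. By convexity $\kappa\le\kappa^*$, with equality at $A=X/2$. At that value $\nu+\kappa/2=\rho/2$. The cellwise bounds require $2|\gamma|\le\kappa$, and $A=X/2$ satisfies them whenever $2|\gamma|\le\kappa^*$.

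Suppose the law is rationalizable and, by symmetry, that $\gamma>0$. The conditional probabilities in (2.2) correspond, in the notation of A.1, to a vector $(x,y,x,y)$ with $S:=x+y=1+2\gamma/\kappa$. The function $Q$ is a sum of three products of two factors, each factor lying in $[0,1]$ and being 1-Lipschitz in the maximum norm. It is therefore 6-Lipschitz, and Theorem 1 gives

$$1+6\omega_1\ge x^2+y^2+(1-x)(1-y)\ge1+\tfrac34S\big(S-\tfrac43\big).$$

Hence $S\le4/3+6\omega_1$, which gives $\gamma\le(1/6+3\omega_1)\kappa^*$.

At independence, take $A=X/2$ and $L_{ab}=1/2+(-1)^{a+b}\gamma/\kappa^*$. This matrix satisfies (2.3) when $|\gamma|\le\kappa^*/6$, so Theorem 1 gives sufficiency. $\square$

## A.4 Proof of Theorem 2

Choose a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$. Scale it so that $|\chi'|$ and $|\chi''|$ are less than half the minimum of the four marginal derivatives. Inside each $I_k$, fix four distinct interior points, one for each cell. For small $\ell$, the subintervals of length $\ell$ starting at these points are disjoint and lie in $I_k$.

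On the subinterval for $(a,b,k)$, starting at $t^*$, add

$$u(t)=\ell\,\chi\{(t-t^*)/\ell\}\ \text{ to }\alpha_a,\qquad v(t)=z_{ab,k}\,\ell\,\chi'\{(t-t^*)/\ell\}\ \text{ to }\beta_b,$$

where $z\in[-1,1]^{4m}$. The resulting model is regular and has the original node values. Effects of different subintervals on the cause probabilities add.

Apply Lemma A.0 on this subinterval. Replacing $\psi''$, $\alpha'$, and $\beta'$ by their unperturbed values at $t^*$ changes the integral by $o(\ell^2)$, uniformly in $z$. Moreover,

$$\int u=\int v=0,\qquad\int(uv'-vu')=-2z_{ab,k}\,\ell^2\!\int\chi'^2.$$

The cause-1 probability in cell $(a,b)$ therefore changes by

$$-z_{ab,k}\,\ell^2\,\psi''\{\alpha_a(t^*)+\beta_b(t^*)\}\int\chi'^2+o(\ell^2).$$

In each other cell at least one of $u,v$ is absent, so the change is $o(\ell^2)$.

Fix $\ell$ small. Then $p_{1,ab,k}$ is strictly below its original value on the face $z_{ab,k}=1$ of the cube, and strictly above it on the face $z_{ab,k}=-1$. Nearby node values can be reached by adding $C^1$-small interpolating polynomials that vanish at zero. By continuity and compactness, regularity and the strict inequalities on the faces persist under sufficiently small changes of $\theta$, of the node values, and of the target probabilities.

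The Poincaré–Miranda theorem states that a continuous map from a cube to Euclidean space of the same dimension has a zero if each component has opposite signs on the corresponding pair of faces (Kulpa, 1997). It supplies a $z$ at which all $4m$ targets are met.

In (2.5), necessity follows from (2.1). For sufficiency, keep $\alpha_{0,k}$ at its original value and set

$$\beta_{b,k}=\phi_\theta\{\pi_{0b}(t_k)\}-\alpha_{0,k},\qquad\alpha_{1,k}=\phi_\theta\{\pi_{10}(t_k)\}-\beta_{0,k}.$$

The vanishing cross-difference gives the correct survival in the fourth cell. These node values are close to the original ones, so the first assertion applies. $\square$

## A.5 Proof of Corollary 2

Each law in (i) is generated by a regular model, so the level bound applies to it.

For (ii), (2.5) shows that the local parameter set is the product of $V$ and a set of pairs $(\theta,\pi)$. Ignoring causes cannot lower the minimax risk. Conversely, fix the shares at their value $\sigma_0$ under $P_0$. Given any procedure that uses causes, simulate them from the cell and interval of each observation with probabilities $\sigma_0$. The resulting procedure uses no observed causes. Its risk at $(\theta,\pi,\sigma)$ equals the original risk at $(\theta,\pi,\sigma_0)$, so its maximum risk is no larger.

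For (iii), add the same small constant to $\alpha_{0,k}$ and $\alpha_{1,k}$, subtract it from $\beta_{0,k}$ and $\beta_{1,k}$, and keep all cause-1 probabilities fixed. Theorem 2 gives a model at $\theta_0$ with these values and grouped law $P_0$. $\square$

## A.6 Proof of Theorem 3

*Separation.* Let $H=\phi_\theta\circ\psi_{\theta_0}$ and $u=\psi_{\theta_0}(x)$. Then $H'(x)=w_\theta(u)/w_{\theta_0}(u)$, and

$$H''(x)=H'(x)\,\psi_{\theta_0}'(x)\int_{\theta_0}^\theta\partial_\vartheta\partial_u\log w_\vartheta(u)\,d\vartheta.$$

By Assumption 2 and compactness, $H''$ has constant sign on $[0,2M]$, and $|H''|\ge c|\theta-\theta_0|$ there. By (2.1),

$$g_0(\theta)=\int_{\alpha_0(1)}^{\alpha_1(1)}\!\!\int_{\beta_0(1)}^{\beta_1(1)}H''(x+y)\,dy\,dx,\qquad g_1(\theta)=\int_{1/2}^1\{H'(\alpha_1+\beta_0)-H'(\alpha_0+\beta_0)\}\,d\beta_0,$$

with a symmetric formula for $g_2$. A continuous contrast that is bounded away from zero on $[1/2,1]$ has constant sign there. Hence

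$$|g_0(\theta)|\ge c\,\delta_1\delta_2|\theta-\theta_0|,\qquad|g_j(\theta)|\ge c\,\delta_j|\theta-\theta_0|,\quad j=1,2. \tag{A.2}$$

*Estimation error.* Suppress the cell. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the expected uniform error of each empirical subdistribution by $Cn^{-1/2}$. By (2.1), $F_j$ has $s$ bounded derivatives. For $m\ge s$, the interpolation operator has norm at most $C$ and reproduces polynomials of degree below $s$. Taylor's theorem then gives

$$E\|\widehat F_j-F_j\|_\infty\le Ce_n.$$

This also holds for $h=0$, and it is trivial for $m<s$, where $h^s\ge s^{-s}$.

The total variation of $\widehat F_j$ is at most $C$. Indeed, its variation on $I_k$ is at most $C$ times the empirical mass between the extreme interpolation nodes, and each interval is used a bounded number of times. Now write

$$\int w_\theta(\widehat\pi)\,d\widehat F_j-\int w_\theta(\pi)\,dF_j=\int\{w_\theta(\widehat\pi)-w_\theta(\pi)\}\,d\widehat F_j+\int w_\theta(\pi)\,d(\widehat F_j-F_j).$$

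The first term is at most $C\|\widehat\pi-\pi\|_\infty$ in absolute value. The second is at most $C\|\widehat F_j-F_j\|_\infty$, by integration by parts. Both bounds are uniform in $\theta$. Since time one is a node, $\widehat g_0$ has no interpolation error. Therefore

$$W=\sup_\theta\max\big\{\sqrt n\,|\widehat g_0-g_0|,\ |\widehat g_1-g_1|/e_n,\ |\widehat g_2-g_2|/e_n\big\}$$

satisfies $EW\le C_0$ for a constant $C_0$.

*Conclusion.* We have $\mathcal A(\widehat\theta)\le\mathcal A(\theta_0)\le W$. Markov's inequality gives the coverage with $K=20C_0$. By (A.2), for every $\theta$,

$$c\,|\theta-\theta_0|\max\{\sqrt n\,\delta_1\delta_2,\ \bar\delta/e_n\}\le\mathcal A(\theta)+W.$$

Apply this to $\widehat\theta$ and to the points of $\widehat{\mathcal C}$, take expectations, and use the boundedness of $\Theta$. Dropping $g_1$ and $g_2$ gives the statement for $R^0$. $\square$

## A.7 Proof of Theorem 4

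We repeatedly use the following fact. If a smooth function on a box with a corner at the origin vanishes whenever one of its arguments is zero, then it is bounded by the product of its arguments times the supremum of its mixed derivative.

Embed the reference cells in the family with parameter $\theta_0$ and transformed marginals $(1+r)t$ and $(1+r')t$, for $r,r'\in[0,1]$. Call this the reference cell $(r,r')$. Both cause densities on $[0,1]$, and the survival probability at time one, are at least $c$.

*Step 1: an alternative for exact times.* For $0\le\varepsilon\le c$, put $\theta=\theta_0+\varepsilon$, $H=\phi_\theta\circ\psi_{\theta_0}$, and

$$\Lambda_r(t)=H\{(2+r)t\}-\tfrac12H(2t).$$

This function is smooth in $(\varepsilon,r,t)$, vanishes at $t=0$, and equals $(1+r)t$ when $\varepsilon=0$. The derivatives of $\Lambda_r-(1+r)t$ in $t$ up to order $s$ are thus $O(\varepsilon)$. Also $\Lambda_r(t)-\Lambda_0(t)=rt+O(\varepsilon r)$. For small $c$, the model

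$$\theta,\qquad\alpha_a=\Lambda_{4a\delta_1},\qquad\beta_b=\Lambda_{4b\delta_2} \tag{A.3}$$

therefore belongs to $\mathcal M(\delta_1,\delta_2)$.

Compare the cell with parameter $\theta$ and marginals $(\Lambda_r,\Lambda_{r'})$ to the reference cell $(r,r')$. Their overall survival functions differ by

$$S(t)=\psi_\theta\{\Lambda_r(t)+\Lambda_{r'}(t)\}-\psi_{\theta_0}\{(2+r+r')t\}.$$

Since $\Lambda_r(t)+\Lambda_0(t)=H\{(2+r)t\}$, this difference vanishes identically when $\varepsilon rr'=0$. Hence

$$|S|+|S'|\le C\varepsilon rr'. \tag{A.4}$$

Let $D(\varepsilon,r,r',t)$ be the difference between the two cause-1 densities. It vanishes when $\varepsilon=0$. It also vanishes when $r=r'=0$, because the overall densities then agree and each cause receives half. Thus $|D|\le C\varepsilon(r+r')$, and the same holds for cause 2.

In each cell, the chi-square divergence of one exactly timed observation under (A.3) from the reference is consequently at most

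$$C(\varepsilon\bar\delta)^2\ \text{ with its cause},\qquad C(\varepsilon\delta_1\delta_2)^2\ \text{ without it}. \tag{A.5}$$

Grouping cannot increase either divergence.

*Step 2: correction within the intervals.* Let $h>0$. Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$, and put $\chi_k(t)=\chi\{(t-t_{k-1})/h\}$. On $I_k$, consider the marginals $\Lambda_r+\lambda\chi_k$ and $\Lambda_{r'}+\mu\chi_k$. The two perturbations are proportional, so the term $uv'-vu'$ in Lemma A.0 vanishes. The cause-1 probability of $I_k$ then exceeds its reference value by $hG_k$, where

$$G_k(\varepsilon,r,r',\lambda,\mu)=\frac1h\int_{I_k}\Big[D+\chi_k\,(\lambda\Lambda_{r'}'-\mu\Lambda_r')\int_0^1\psi_\theta''\{\Lambda_r+\Lambda_{r'}+\tau(\lambda+\mu)\chi_k\}\,d\tau\Big]dt.$$

Take this formula as the definition of $G_k$ for $|\lambda|,|\mu|\le1$. It contains no derivative of $\chi_k$. The partial derivatives of $G_k$ of any fixed order are therefore bounded uniformly in $h$ and $k$.

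At $\lambda=\mu=0$,

$$\partial_\lambda G_k=\frac1h\int_{I_k}\chi_k\,\Lambda_{r'}'\,\psi_\theta''(\Lambda_r+\Lambda_{r'})\,dt\ge c.$$

Hence $\partial_\lambda G_k(\varepsilon,r,0,\lambda,0)\ge c/2$ for $|\lambda|\le\lambda_0$, where $\lambda_0>0$ does not depend on $h$ or $k$. Also $G_k(\varepsilon,r,0,0,0)=O(\varepsilon r)$. For small $\varepsilon$, the equation

$$G_k(\varepsilon,r,0,\lambda,0)=0 \tag{A.6}$$

thus has a unique solution $\lambda_k(\varepsilon,r)$ in $[-\lambda_0,\lambda_0]$, and $|\lambda_k|\le C\varepsilon r$. By the implicit function theorem, its derivatives up to order three are bounded uniformly in $h$ and $k$. Define

$$\Gamma_r=\Lambda_r+\sum_{k=1}^m\lambda_k(\varepsilon,r)\,\chi_k.$$

The derivatives of $\Gamma_r-(1+r)t$ up to order $s$ are at most $C(\varepsilon+\varepsilon rh^{-s})$. Moreover $\Gamma_0=\Lambda_0$ and $\Gamma_r(t)-\Gamma_0(t)=rt+O(\varepsilon r)$. If $\varepsilon\le c$ and $\varepsilon\bar\delta\le ch^s$, the model

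$$\theta,\qquad\alpha_a=\Gamma_{4a\delta_1},\qquad\beta_b=\Gamma_{4b\delta_2} \tag{A.7}$$

therefore belongs to $\mathcal M(\delta_1,\delta_2)$.

*Step 3: the fourth cell.* Compare the cell $(\Gamma_r,\Gamma_{r'})$ with the reference cell $(r,r')$, for $r\le4\delta_1$ and $r'\le4\delta_2$. The corrections vanish at the nodes, so the survival difference there is still $S$.

If $r'=0$, then $S=0$ and the cause-1 probabilities agree by (A.6). The grouped laws are then identical. Exchanging the two risks shows that they are also identical if $r=0$, and they are identical if $\varepsilon=0$. Thus

$$G_k\{\varepsilon,r,r',\lambda_k(\varepsilon,r),\lambda_k(\varepsilon,r')\}$$

vanishes whenever $\varepsilon rr'=0$. Its third mixed derivative is uniformly bounded, so it is $O(\varepsilon rr')$.

Together with (A.4), this shows that both cause probabilities of each interval differ from their reference values by at most $Ch\varepsilon rr'$. The reference values are at least $ch$. The survival probabilities at time one differ by at most $C\varepsilon rr'$. Summing over the $1/h$ intervals, the chi-square divergence of one grouped observation under (A.7), cause included, is at most

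$$C(\varepsilon\delta_1\delta_2)^2. \tag{A.8}$$

*Step 4: two-point reduction.* With causes recorded, use (A.3) with $\varepsilon=\varepsilon_1$ or, if $h>0$, use (A.7) with $\varepsilon=\varepsilon_2$, where

$$\varepsilon_1=c_1\min\Big\{1,\frac1{\sqrt n\,\bar\delta}\Big\},\qquad\varepsilon_2=c_1\min\Big\{R^0,\frac{h^s}{\bar\delta}\Big\}.$$

The larger available value is at least $c_1R/2$. Without causes, use (A.3) with $\varepsilon=c_1R^0$.

By (A.5) and (A.8), the Kullback–Leibler divergence between the two laws of the full sample is at most $Cc_1^2$ in every case. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$. Le Cam's two-point argument (Tsybakov, 2009) gives

$$E_0|\widetilde\theta-\theta_0|+E_1|\widetilde\theta-\theta_0-\varepsilon|\ge\varepsilon(1-\tfrac14),$$

where $E_0$ and $E_1$ refer to the reference and alternative models. This proves the risk bounds.

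Finally, under the reference model, a confidence set with coverage $0.95$ on the class contains $\theta_0$ with probability at least $0.95$ and $\theta_0+\varepsilon$ with probability at least $0.70$. It contains both with probability at least $0.65$, so its expected diameter is at least $0.65\,\varepsilon$. $\square$
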